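# Personalized Promotions Under Partial Orders: Model, Correlation Inequalities, and a Constant-Factor Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer has summarized a customer's past choices by a directed acyclic graph (DAG) and must decide which products to offer her at their promoted prices. In the model of Jagabathula, Mitrofanov and Vulcano, her ranking follows the multinomial logit (MNL) model conditioned on the DAG. Their method optimizes a surrogate for this model. The known guarantees for the true revenue deteriorate with the number of products or with the spread of prices.

We give a randomized polynomial-time algorithm that earns an absolute constant fraction of the optimal expected revenue, for every DAG, all MNL weights and all nonnegative prices. The result concerns a single MNL class and no limit on the number of promotions. The constant we prove is $10^{-6}$, so the theorem settles the order of approximability and is not a practical performance bound.

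Given integration and sampling oracles, the guarantee extends to any independent log-concave utilities conditioned on a DAG. Without log-concavity, the problem with $n$ products is NP-hard to approximate within $n^{1-\epsilon}$.

**Key words:** choice models, personalized promotions, assortment optimization, approximation algorithms, correlation inequalities

## 1. Introduction

Loyalty programs tell a retailer which products each customer has chosen over which others. Jagabathula, Mitrofanov and Vulcano (2022) record these comparisons in a DAG and condition an MNL model on it. They then choose the customer's promotions by an integer program. Exact likelihoods in this model are #P-hard (Brightwell and Winkler 1991), so the program uses a closed-form surrogate for the purchase probabilities. This leaves the underlying question open: can a retailer find good promotions under the conditioned model itself?

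Estimating the revenue of one promotion set is not the main obstacle, since sampling handles that. The obstacle is cannibalization. Conditioning makes utilities strongly dependent, and promoting one cheap product can eliminate the sales of many expensive ones. For general distributions over rankings, this effect encodes the independent set problem. We show that conditioning an MNL model can never produce that kind of inapproximability.

### 1.1. Summary of the Results and Contribution

- **A constant-factor algorithm (Theorem 1).** The guarantee does not depend on the DAG, the weights, the prices or the number of products. The algorithm runs in randomized polynomial time for the conditioned MNL model. For the wider log-concave class of Section 2.2, it makes polynomially many oracle calls.
- **Two limits (Proposition 1).** Promoting the most expensive products can lose a factor linear in $n$, even when the DAG is a tree. Without log-concavity, conditioning independent utilities on a DAG makes the problem hard to approximate within $n^{1-\epsilon}$.
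- **An antichain relaxation (Propositions 2 and 3).** We bound the optimal revenue by the weight of a fractional antichain in the lattice of sets of acceptable products. The main step shows that sales won by very small utility margins cannot account for much more than sales won by large ones.
- **Rounding the relaxation (Proposition 4).** The relaxation has exponentially many variables. A procedure resembling a clearance sale turns any candidate solution into nested promotion sets and a valid inequality, which is enough to solve it approximately.

### 1.2. Related Literature

The partial-order model is due to Jagabathula and Vulcano (2018). Jagabathula et al. (2022) added promotions, in a paper first circulated as *Customized Individual Promotions*. Akcay, Berbeglia and Lin (2026) study assortment optimization conditioned on a customer's transactions and give hardness and computational results. Under MNL, both of their conditional problems are cases of problem (1) below.

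Assortment optimization is polynomially solvable for the unconditioned MNL model (Talluri and van Ryzin 2004) and the Markov chain model (Blanchet et al. 2016). For general random utility models, revenue-ordered assortments lose a factor of at most $\min\{n,1+\ln(r_{\max}/r_{\min})\}$ (Berbeglia and Joret 2020). Nearly matching hardness holds (Aouad et al. 2018). We know of no better earlier guarantee for the MNL model conditioned on an arbitrary DAG.

Several of our tools have precedents. Shepp (1982) applied the FKG inequality to coordinate differences to study linear extensions. The relevant property of our densities is the $L^\natural$-convexity of Murota (2003). Flores et al. (2017) use maximum-weight antichains for the two-stage Luce model, where dominance is deterministic. Our nested sets and their prices resemble the greedy algorithm of Edmonds (1970) and the nested assortments of Feldman and Topaloglu (2017). The outer loop is online gradient ascent (Zinkevich 2003).

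## 2. Choice Model Description

### 2.1. Modeling Framework

The customer has a random utility $U_x$ for each node $x$ of a finite set $\mathcal N$. We write $U_A=\max_{x\in A}U_x$, with $U_\emptyset=-\infty$.

A nonempty set $B\subset\mathcal N$ is always offered. The retailer adds any subset $S$ of a set $N$ of $n$ *items*, disjoint from $B$. Other nodes are never offered. Node $x$ yields revenue $r_x\ge0$. The problem is

$$
\mathrm{OPT}=\max_{S\subseteq N}R(S),\qquad R(S)=\sum_{x\in S\cup B}r_x\Pr(U_x=U_{S\cup B}).\tag{1}
$$

In the promotion problem, $B$ contains the no-purchase option and the full-price copies of the available products, and $N$ contains their promoted copies. The DAG ranks each promoted copy above its full-price copy. Adding the promoted copy is therefore the same as substituting it. Taking $B=\{0\}$, the no-purchase option alone, gives ordinary assortment optimization.

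Let $R^+(S)$ be the part of $R(S)$ earned on $S$, and let $\mathrm{OPT}^+=\max_S R^+(S)$. Adding items cannot increase the sales of $B$, so

$$
R^+(S)\le R(S)\le R(\emptyset)+R^+(S).\tag{2}
$$

### 2.2. Model Assumptions

**Assumption 1.** The vector $U$ has a density

$$
p(u)\propto\prod_x\varphi_x(u_x)\prod_{x\ne y}\psi_{xy}(u_x-u_y),
$$

where all $\varphi_x$ and $\psi_{xy}$ are nonnegative and log-concave.

For the conditioned MNL model, $\varphi_x$ is the Gumbel density with location $\ln v_x$, where $v_x$ is the MNL weight. For each arc $(x,y)$ of the DAG, $\psi_{xy}$ is the indicator of $[0,\infty)$. Assumption 1 also covers independent probit and exponomial utilities conditioned on a DAG.

The algorithm accesses $p$ through cones defined by order relations. These relations involve the coordinates of $U$ and at most one extra variable, which is confined between two coordinates. An *integration oracle* returns the integral of $p$ over such a cone, to relative error $1/\mathrm{poly}(n)$. A *sampling oracle* samples from $p$ restricted to the cone, to total variation error $1/\mathrm{poly}(n)$. Appendix A5 implements both for MNL.

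**Proposition 1.** *Let $B=\{0\}$.*

*(a) For every $k$, there are MNL models conditioned on a tree, with $n=2k-1$, in which the ratio of $\mathrm{OPT}$ to the best revenue-ordered revenue is arbitrarily close to $k$ or larger.*

*(b) For explicitly given independent discrete utilities conditioned on a DAG, problem (1) is NP-hard to approximate within $n^{1-\epsilon}$, for every fixed $\epsilon>0$.*

All proofs of propositions and lemmas are in the Appendix.

## 3. Theoretical Analyses of the Conditioned Model

Assumption 1 holds from here on.

### 3.1. Correlation Inequalities

For an item $a$, a number $s$ and thresholds $t_x\in(-\infty,\infty]$, let

$$
P_a(s;t)=\Pr(U_x-U_a+s\le t_x\text{ for all }x\ne a).
$$

We list only the finite thresholds, as in $P_a(s;J\le0,B\le-h)$. Adding one number to $s$ and to every threshold leaves $P_a$ unchanged.

Next, draw $U$ and take a level $u\ge U_B$ according to Lebesgue measure. Let $\mu$ be the resulting measure of the set

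$$
X=\{a\in N:U_a>u\}.
$$

It is finite on nonempty sets. Write $K_A=\{X:X\cap A\ne\emptyset\}$ and

$$
W(A\mid T)=\mu(K_A\setminus K_T)=\mathbb E\,(U_A-U_{T\cup B})^+.
$$

In particular, $W(a\mid J)=\int_0^\infty P_a(s;J\cup B\le0)\,ds$, where $s=U_a-u$.

Finally, for $H\subseteq N\setminus\{a\}$, define the mean overshoot

$$
\ell_a(H)=\mathbb E[U_a-U_B\mid U_a>U_{H\cup B}].
$$

We set $\ell_a(H)=\infty$ if the condition has probability zero. Below, $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**Lemma 1.**

*(a) $P_a(s;t)\,P_a(s';t')\le P_a(s\vee s';t\vee t')\,P_a(s\wedge s';t\wedge t')$.*

*(b) $\ell_a(H)$ is nondecreasing in $H$.*

*(c) $\mu(X)\mu(Y)\le\mu(X\cup Y)\mu(X\cap Y)$ whenever $X\cap Y\neq\emptyset$. On nonempty sets, $\mu$ is a limit of strictly positive finite measures that satisfy this inequality for all $X,Y$.*

### 3.2. Bounds on the Revenue

We sort items into *tiers* by revenue per unit of overshoot. Tier $m\in\mathbb Z$ has *rate* $2^{-m}$, and a *higher* tier is one with a higher rate.

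For $m$ in increasing order, scan the unplaced items in increasing order of revenue. Place $b$ in tier $m$ if $2^{-m}\hat\ell_b(H)\le r_b$. Here $H$ is the set of items placed so far, and $\hat\ell\in[\ell,2\ell]$ is a stored estimate. Empty tiers can be skipped, so there are at most $n$ scans. Some items may never be placed.

Let $H_m$ be the set of items in tier $m$ or higher, and let $H^b$ be the set placed before $b$. By construction and Lemma 1(b),

$$
2^{-m}\ell_b(H^b)\le r_b\ \text{ if $b$ is in tier $m$},\qquad 2^{-m}\ell_b(H_m)>r_b/2\ \text{ if }b\notin H_m.\tag{3}
$$

Let $\Omega$ be the family of sets $X$ that contain a placed item. For $X\in\Omega$, let $m(X)$ be the index of the highest tier that $X$ meets, and let $\rho(X)=2^{-m(X)}$. Integrals are over $\Omega$ with respect to $\mu$ unless stated otherwise. From (3),

$$
Z:=\int\rho\le\sum_b r_b\Pr(U_b>U_B)\le n\,\mathrm{OPT}^+.\tag{4}
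$$

A set $A$ of placed items *serves* $X$ if $A\cap X$ meets tier $m(X)$ and no lower tier. Define

$$
F(A)=\int\rho(X)\,\mathbb I[A\text{ serves }X].
$$

**Proposition 2.** *For every set $A$ of placed items, $F(A)\le4R^+(A)$.*

A *descent* is a sequence $X_1\supset X_2\supset\cdots$ in $\Omega$ with $m(X_1)<m(X_2)<\cdots$. For $\xi:\Omega\to[0,\infty)$, let $\|\xi\|$ be the largest sum of $\xi$ along a descent. Functions of bounded norm are our fractional antichains.

**Proposition 3.** *There is a function $\xi^*:\Omega\to[0,1]$ with $\|\xi^*\|\le2$ and $\int\rho\,\xi^*\ge\mathrm{OPT}^+/9000$.*

## 4. Optimization of Personalized Promotions

### 4.1. The Clearance Procedure

Fix $\eta=10^{-6}/n$, a target $V>0$ and a function $\xi:\Omega\to[0,1]$. We read $\xi(X)$ as the length of time for which $X$ should be served.

The procedure starts with $A$ equal to the set of all placed items. It deletes items in rounds $t=0,\eta,2\eta,\dots$, and $\tau_b$ denotes the deletion time of $b$. The *cell* of an item $b\in A$ in tier $m$ is

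$$
C(b,A)=\{X\in\Omega: m(X)=m,\ b\text{ is the only tier-}m\text{ item of }A\cap X\}.
$$

Let $z(X)$ be the largest $\tau_c$ among items $c\in X$ in tiers lower than tier $m(X)$, or $0$ if there are none. A set $X$ that lies in a current cell has so far been served for time $s_t(X)=(t-z(X))^+$. This number is known at time $t$.

In each round we test and delete items one at a time, until a full pass deletes nothing. For an item with cell $C$, let $e$ be the $\mu$-average of $s_t-\xi$ on $C$. The oracles give, with high probability, a test with two guarantees:

- If the item is deleted, then $\int_C\rho\le2\eta V$ or $e\ge-2\eta$.
- If the item is retained, then $\int_C\rho\ge\eta V$ and $e\le-\eta$.

Let $A_t=\{b:\tau_b>t\}$ and $\tau^*=\max_b\tau_b$. A tier empties within one unit of time after all lower tiers do, so $\tau^*\le n$.

We now attach prices to the run. *List* the items with $\tau_b>0$ in decreasing order of $\tau_b$, and let $b_1$ be the first. For a listed item $b$:

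- $C_b=C(b,A_{\tau_b-\eta})$ is the cell with which $b$ ended its last complete round. These cells are disjoint.
- $E_b$ is the set of items that precede $b$ in the list and lie in lower tiers.
- For $X\in C_b$, $\mathrm{next}(X)$ is the first listed item of $X$ in a tier lower than that of $b$, if there is one.

Set $\lambda_{b_1}=1/\mu(C_{b_1})$. For later items, define $\lambda_b$ by

$$
\lambda_b\,\mu(C_b\setminus K_{E_b})=\sum_{j\text{ precedes }b}\lambda_j\,\mu\{X\in C_j:\mathrm{next}(X)=b\},\tag{5}
$$

with $\lambda_b=0$ if $\mu(C_b\setminus K_{E_b})=0$. Let $\Lambda=\sum_b\lambda_b\mathbb I_{C_b}$, which is zero if the list is empty.

**Proposition 4.** *If all tests meet their guarantees, then:*

*(a) $\eta\sum_{t<\tau^*}F(A_t)\ge\int\rho\,\xi-2n\eta V-2\eta Z$;*

*(b) $\int\Lambda\xi\ge\tau^*$;*

*(c) $\int\Lambda\zeta\le\|\zeta\|$ for every $\zeta:\Omega\to[0,\infty)$;*

*(d) $\Lambda\le\rho/(\eta V)$.*

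Every mass in (5) is an oracle integral, and (5) involves no subtraction. Relative errors of $1/(100n)$ therefore suffice to compute a function $\hat\Lambda$ with $\Lambda\le\hat\Lambda\le2\Lambda$.

### 4.2. The Algorithm and Its Guarantee

Let $w=\max_b r_b\Pr(U_b>U_B)$, so that $w\le\mathrm{OPT}^+\le nw$. If $w=0$, then $S=\emptyset$ is optimal by (2). Otherwise we proceed as follows.

**Algorithm 1.**

1. Build the tiers and estimate $w$.
2. Let $V$ range over $O(\log 2n)$ powers of two, including all those in $[10^{-5}w,nw]$. For each $V$, set $\xi_1=0$. For $i=1,\dots,4/\eta^4$, run the clearance procedure on $\xi_i$, record its sets $A_t$, compute $\hat\Lambda_i$, and set
$$
\xi_{i+1}=\text{the projection onto }[0,1]\text{ of }\ \xi_i+\tfrac{\eta^3}{4}\,d_i,\qquad d_i=1-V\hat\Lambda_i/\rho.
$$
3. Estimate $R$ on $\emptyset$ and on every recorded set. Return one whose revenue is at least half of the best among them.

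The function $\xi_i$ is never tabulated. Its value at a sampled $X$ is computed from the earlier prices and cells.

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses $\mathrm{poly}(n,\log(1/\delta))$ oracle calls and arithmetic operations. With probability at least $1-\delta$, it returns a set $S$ with*

$$
R(S)\ge10^{-6}\,\mathrm{OPT}.
$$

*For the MNL model conditioned on an arbitrary DAG, with rational weights and revenues, it runs in time polynomial in the input length and $\log(1/\delta)$.*

*Proof.* Repeat each estimate often enough that, with probability at least $1-\delta$, all of them meet their guarantees. One of the targets satisfies $10^{-5}\,\mathrm{OPT}^+\le V\le2\cdot10^{-5}\,\mathrm{OPT}^+$. Suppose that every set recorded for this target has $F\le V$.

Parts (a) and (b) of Proposition 4 then give, for each $i$,

$$
\int\rho\,d_i\,\xi_i=\int\rho\,\xi_i-V\int\hat\Lambda_i\xi_i\le2n\eta V+2\eta Z.
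$$

By part (d), $|d_i|\le2/\eta$. Put $\beta=\eta^3/4$. At every $X$,

$$
2\beta\,d_i(\xi^*-\xi_i)\le(\xi_i-\xi^*)^2-(\xi_{i+1}-\xi^*)^2+\beta^2d_i^2.
$$

Summing over $i$ shows that the average of $d_i(\xi^*-\xi_i)$ is at most $\eta$. The average of $\int\rho\,d_i\,\xi^*$ is therefore at most $2n\eta V+3\eta Z$, which is at most $V$ by (4).

Part (c) gives $\int\hat\Lambda_i\xi^*\le4$. Hence

$$
\int\rho\,\xi^*\le5V\le10^{-4}\,\mathrm{OPT}^+,
$$

contradicting Proposition 3.

So some recorded set $A$ has $F(A)>V$. By Proposition 2, $R(A)\ge\mathrm{OPT}^+/(4\cdot10^5)$. By (2), the better of $A$ and $\emptyset$ earns at least $\mathrm{OPT}/(4\cdot10^5+1)$. Step 3 loses at most a further factor of two. The running time for MNL follows from Appendix A5. ∎

## 5. Conclusion

Conditioning an MNL model on a purchase history destroys its closed form, but the promotion problem remains approximable within a constant. The reason is that utility differences stay positively associated after conditioning.

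Three questions remain open. We do not know the best constant, or whether an approximation scheme exists. We do not handle a limit on the number of promoted products. Finally, our polynomial has high degree, and a practical version of the clearance procedure would need a different outer loop.

# APPENDIX

**Cited results.** We use the following two theorems.

*Four functions theorem* (Ahlswede and Daykin 1978, Karlin and Rinott 1980). Let $f_1,\dots,f_4$ be nonnegative measurable functions on $\mathbb R^d$ or $\{0,1\}^d$. If $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $\int f_1\int f_2\le\int f_3\int f_4$.

A function is *log-supermodular* if this hypothesis holds with all four functions equal to it. We use three standard consequences:

- Marginals of log-supermodular functions are log-supermodular.
- Under a strictly positive log-supermodular measure on $\{0,1\}^d$, increasing functions are positively correlated (FKG).
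- Under such a measure, the conditional expectation of an increasing function given some coordinates is increasing in those coordinates.

*Prékopa's theorem* (1973). Marginals of log-concave functions are log-concave.

## A1. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Let $q(y)=\int p(y-v\mathbf 1)\,dv$. If $\varphi$ is log-concave, then $(y,v)\mapsto\varphi(y-v)$ is log-supermodular. So the integrand is log-supermodular in $(y,v)$, and $q$ is log-supermodular. It is also invariant under adding a constant to all coordinates.

Now $P_a(s;t)$ is the integral of $q$ over $\{y_a=s,\ y_x\le t_x\text{ for }x\ne a\}$. Likewise, $\mu(X)$ is the integral of $q$ over the box where the coordinates in $X$ are positive and those in $B\cup(N\setminus X)$ are not. The four functions theorem gives (a) and the inequality in (c).

For the approximation in (c), restrict $q$ to a large cube. Then flip each item's membership independently with a small probability. Both operations preserve log-supermodularity, and the result is finite and strictly positive.

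For (b), let $H\subseteq H'$ and $h\ge0$. By (a),

$$
P_a(0;H\le0,B\le-h)\,P_a(0;H'\cup B\le0)\le P_a(0;H\cup B\le0)\,P_a(0;H'\le0,B\le-h).
$$

Integrate over $h$. ∎

**Proof of Proposition 2.** Fix a tier $m$, and let $T$ be the part of $A$ in lower tiers. For $b\in A$ in tier $m$, let $J$ consist of $H_{m-1}$ and the tier-$m$ items of $A$ placed before $b$. Then $J\subseteq H^b$. Tier $m$ contributes $2^{-m}\sum_bW(b\mid J\cup T)$ to $F(A)$.

The term for $b$ is the measure of the pairs $(U,u)$ with $U_b>u\ge U_{J\cup T\cup B}$. Put $h=2^{m+1}r_b$, and call such a pair *shallow* if $u-U_{T\cup B}\le h$.

For each $s\ge0$ at which the first denominator is positive,

$$
\frac{P_b(s;J\le0,\,T\cup B\le-h)}{P_b(s;J\cup T\cup B\le0)}
\le\frac{P_b(s;J\le0,B\le-h)}{P_b(s;J\cup B\le0)}
\le\frac{P_b(0;H^b\le0,B\le-h)}{P_b(0;H^b\cup B\le0)}
\le\frac{\ell_b(H^b)}{h}\le\frac12.
$$

The first step is Lemma 1(a) applied to $P_b(s+h;J\le h,\,T\cup B\le0)$ and $P_b(s;J\cup B\le0)$. The second is Lemma 1(a) applied to $P_b(s;J\le0,B\le-h)$ and $P_b(0;H^b\cup B\le0)$. The last two are Markov's inequality and (3). So shallow pairs account for at least half of $F(A)$.

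Now fix $U$. If some pair $(U,u)$ is counted for $b$, then the customer chooses a tier-$m$ item $c$ from $A\cup B$. This item is $b$ or was placed after $b$, so $r_c\ge r_b$. All shallow values of $u$ therefore belong to one tier and lie in an interval of length $2^{m+1}r_c$. They contribute at most $2r_c$. Taking expectations gives $F(A)/2\le2R^+(A)$. ∎

## A2. Proof of Proposition 3

Let $C,T,M$ be disjoint sets of items. Call $C$ a *core over $T$ under $M$* if every nonempty $A\subseteq C$ satisfies

$$
W(A\mid(C\setminus A)\cup T\cup M)>\tfrac12\,W(A\mid(C\setminus A)\cup T).
$$

The next lemma says that if a core often loses narrowly to an item of $M$, then it also often beats that item.

**Lemma A1.** *Let $C$ be a core over $T$ under $M$. For $a\in M$ and $h\ge0$,*

$$
\Pr(U_{T\cup B}\le U_a-h<U_C\le U_a=U_M)\le2\Pr(U_{T\cup B}\le U_a=U_M<U_C).
$$

*Proof.* For $c\in C$ and $H\subseteq C\setminus\{c\}$, define

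$$
L_c(H)=\Pr(U_{H\cup T\cup B}\le U_a-h<U_c,\ U_{C\cup M}=U_a),\qquad
\Delta_c(H)=\Pr(U_{H\cup T\cup B\cup M}=U_a<U_c).
$$

We claim that, for any $H,H'\subseteq C\setminus\{c\}$,

$$
L_c(H)\,W(c\mid H'\cup T\cup M)\le\Delta_c(H')\,W(c\mid H\cup T).\tag{6}
$$

Fix $d\in(-h,0)$, $\alpha<0$ and $\beta>0$, and put $M'=M\setminus\{a\}$. Apply the four functions theorem to $q$ on the following four regions, integrating over the coordinates other than $a$ and $c$.

| | $y_a$ | $y_c$ | other constraints |
|---|---|---|---|
| $f_1$ | $0$ | $d$ | $H\cup T\cup B\le-h$ and $(C\setminus\{c\})\cup M'\le0$ |
| $f_2$ | $\alpha$ | $\beta$ | $H'\cup T\cup B\cup M'\le0$ |
| $f_3$ | $0$ | $\beta$ | $H'\cup T\cup B\cup M'\le0$ |
| $f_4$ | $\alpha$ | $d$ | $H\cup T\cup B\le-h$ |

Then integrate over $d,\alpha,\beta$. The first three integrals are the first three factors of (6). After translation by $h\mathbf 1$, the fourth is at most $W(c\mid H\cup T)$. This proves (6).

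Let $\gamma_c=\max_H L_c(H)/W(c\mid H\cup T)$. The denominators are positive because $C$ is a core. Order $C$ by increasing $\gamma_c$, and write $C_{<c}$ for the items before $c$. The set $A_\theta=\{c:\gamma_c>\theta\}$ is then a final segment. The left side of the lemma equals

$$
\sum_cL_c(C_{<c})\le\sum_c\gamma_cW(c\mid C_{<c}\cup T)=\int_0^\infty W(A_\theta\mid(C\setminus A_\theta)\cup T)\,d\theta.
$$

By the core property and then (6), this is at most

$$
2\sum_c\gamma_cW(c\mid C_{<c}\cup T\cup M)\le2\sum_c\Delta_c(C_{<c}),
$$

which is the right side of the lemma. ∎

For disjoint $T,M$ and $a\in M$, define

$$
G(h)=\Pr(U_{T\cup B}\le U_a-h,\ U_M=U_a),\qquad
\Phi_a(T,M)=\sup_{h\ge0}h\sqrt{G(h)G(0)}.
$$

**Lemma A2.**

*(a) $\tfrac12\int_0^\infty G\le\Phi_a(T,M)\le2\int_0^\infty G$.*

*(b) If $C$ is a core over $T$ under $M$, then*

$$
\Phi_a(T,C\cup M)\le\tfrac1{32}\Phi_a(T\cup C,M)+\tfrac{31}{32}\Phi_a(T,M).
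$$

*Proof.* The function $G$ is nonincreasing, and it is log-concave by Prékopa's theorem. In each part we may assume $G(0)>0$.

For the lower bound in (a), integrate $G(h)\le\min\{G(0),\Phi_a^2/(h^2G(0))\}$. For the upper bound, use $h\sqrt{G(h)G(0)}\le hG(h/2)\le2\int_0^\infty G$.

For (b), let $G$ belong to $(T,C\cup M)$. The supremum can be restricted to those $h$ with $G(h)\ge e^{-2}G(0)$. Indeed, suppose $G(h)=e^{-\theta}G(0)$ with $\theta>2$. Then $G(2h/\theta)\ge e^{-2}G(0)$ by log-concavity. Since $(2/\theta)e^{-1}\ge e^{-\theta/2}$, the point $2h/\theta$ does at least as well as $h$.

Write the probability on the right side of Lemma A1 as $xG(0)$. We compare with the two other pairs.

- Passing to $(T,M)$ multiplies $G(0)$ by $1+x$ and decreases no value of $G$. So $\Phi_a$ is multiplied by at least $\sqrt{1+x}$.
- Passing to $(T\cup C,M)$ leaves $G(0)$ unchanged and, by Lemma A1, lowers each $G(h)$ by at most $2xG(0)$. Since $2e^2<15$, $\Phi_a$ is multiplied by at least $(1-15x)^+$.

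It remains to check that $31(\sqrt{1+x}-1)\ge\min\{1,15x\}$. For $x\le1/15$ this follows from $\sqrt{1+x}-1\ge0.49x$. For larger $x$ it follows by monotonicity. ∎

**Proof of Proposition 3.**

*Step 1: Group an optimal set.* Let $S$ be an inclusion-minimal maximizer of $R^+$, so each of its items earns positive revenue. For $a\in S$, put

$$
\ell_a=\ell_a(S\setminus\{a\}),\qquad \omega_a=\ell_a\Pr(U_a=U_{S\cup B}).
$$

Let $\varrho_a$ be the power of two in $(r_a/(8\ell_a),\,r_a/(4\ell_a)]$. Then $\sum_a\varrho_a\omega_a\ge\mathrm{OPT}^+/8$.

Keep only the best residue class of $\log_2\varrho_a$ modulo 3. Divide its items into groups $S_1,\dots,S_L$ of equal rate, with rates $\varrho_1<\dots<\varrho_L$. Then $\varrho_{j+1}\ge8\varrho_j$ and

$$
\sum_j\varrho_j\sum_{a\in S_j}\omega_a\ge\mathrm{OPT}^+/24.
$$

*Step 2: Thin at random.* Start with $T_1=\emptyset$. At stage $j$, obtain from $S_j$ a core $Q_j$ over $T_j$ under $S_{>j}$, by repeatedly deleting a violating subset. The regions of $K_{S_j}\setminus K_{T_j}$ lost in these deletions are disjoint, and at least half of each lies in $K_{S_{>j}}$. Hence

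$$
W(S_j\mid T_j)\le W(Q_j\mid T_j)+2\sum_{k>j}W(S_k\mid T_j).\tag{7}
$$

With probability $1/32$, independently of the past, *keep* the core and set $T_{j+1}=T_j\cup Q_j$. Otherwise set $T_{j+1}=T_j$.

Fix $a\in S_k$. Removing items from the second argument of $\Phi_a$ can only increase it. By Lemma A2(b), the sequence $\Phi_a(T_j,S_{\ge j})$ for $j\le k$ is therefore a submartingale. Applying Lemma A2(a) at both ends gives

$$
\mathbb E\big[(U_a-U_{T_k\cup B})^+\,\mathbb I[U_a=U_{S_{\ge k}}]\big]\ge\omega_a/4.
$$

Sum over $a$, and put $u_k=\varrho_k\,\mathbb E\,W(S_k\mid T_k)$. Then $\sum_ku_k\ge\mathrm{OPT}^+/96$.

*Step 3: The cores retain most of the value.* Given $T_j$, we have $T_k=T_j$ with probability at least $(31/32)^{k-j}$. So (7) implies

$$
u_j\le\varrho_j\,\mathbb E\,W(Q_j\mid T_j)+2\sum_{k>j}(4/31)^{k-j}u_k.
$$

Since $2\sum_{d\ge1}(4/31)^d<0.3$, we obtain $\sum_j\varrho_j\mathbb E\,W(Q_j\mid T_j)\ge0.7\sum_ju_j$. Some outcome of the thinning therefore satisfies

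$$
\sum_{j\text{ kept}}\varrho_jW(Q_j\mid T_j)\ge\frac{0.7}{32\cdot96}\,\mathrm{OPT}^+.\tag{8}
$$

Fix this outcome.

*Step 4: Compare with the tiers.* Write $\varrho_j=2^{-m_j}$ and $H=H_{m_j}$. We claim that at least half of $K_{Q_j}\setminus K_{T_j}$ lies in $K_H$.

Split this region according to the first item $a\in Q_j$ that $X$ contains, in any fixed order. Each part has the form $K_{\{a\}}\setminus K_J$ with $J\subseteq S\setminus\{a\}$. If $a\in H$, the whole part lies in $K_H$.

If $a\notin H$, then (3) and Lemma 1(b) give $\ell_a(H\cup S\setminus\{a\})\ge\ell_a(H)>2\ell_a$. Conditioning further on $U_H\le U_a$ thus more than doubles the mean of a nonnegative variable, or is a null event. Either way,

$$
\Pr(U_H\le U_a\mid U_a=U_{S\cup B})\le\tfrac12.
$$

By Lemma 1(a), for every $s\ge0$,

$$
P_a(s;H\cup J\cup B\le0)\le P_a(s;J\cup B\le0)\,\Pr(U_H\le U_a\mid U_a=U_{S\cup B}).
$$

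Integrating over $s$ proves the claim.

*Step 5: Define $\xi^*$.* If $X\in\Omega$ meets a kept core, let $j(X)$ be the smallest index of such a core. Set

$$
\xi^*(X)=2^{\,m(X)-m_{j(X)}}\quad\text{if } m(X)\le m_{j(X)},
$$

and set $\xi^*(X)=0$ in all other cases. For each kept $j$, we have $\rho\,\xi^*=\varrho_j$ on $(K_{Q_j}\setminus K_{T_j})\cap K_{H_{m_j}}$. Step 4 and (8) give

$$
\int\rho\,\xi^*\ge\frac{0.7}{6144}\,\mathrm{OPT}^+\ge\frac{\mathrm{OPT}^+}{9000}.
$$

Along a descent, $m(X)$ strictly increases. Also $j(X)$ cannot decrease, so $m_{j(X)}$ cannot increase. The nonzero values of $\xi^*$ along a descent are thus distinct powers of two, each at most $1$. Hence $\|\xi^*\|\le2$. ∎

## A3. Proof of Proposition 4

**(a)** The cells that items have at the moment of deletion partition $\Omega$. Indeed, $X$ lies in the cell of its last-deleted item of tier $m(X)$. A set in the deletion cell of $b$ has been served for time $s_{\tau_b}(X)$. Cells deleted because $\int_C\rho\le2\eta V$ lose at most $2n\eta V$ in total. The remaining cells lose at most $2\eta Z$.

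**(b)** A listed item $b$ was retained with cell $C_b$ at time $\tau_b-\eta$. Since $s_{\tau_b}\le s_{\tau_b-\eta}+\eta$, this gives $\int_{C_b}\xi\ge\int_{C_b}s_{\tau_b}$.

Write (5) as $w_b=\sum_jw_{jb}$, and put $w_{b_1}=1$. This equation also holds when $\mu(C_b\setminus K_{E_b})=0$. Otherwise some $X$ with $\mu(X)>0$ would contain $b$ and avoid $E_b$. Take $Y\in C_b$ with $\mu(Y)>0$. By Lemma 1(c), $X\cap Y$ would be a set of positive mass in $C_b\setminus K_{E_b}$, a contradiction.

On $C_j$, the function $s_{\tau_j}$ vanishes on $K_{E_j}$. Elsewhere it equals $\tau_j-\tau_{\mathrm{next}(X)}$, or $\tau_j$ if $\mathrm{next}(X)$ is undefined. Therefore

$$
\int\Lambda\xi\ge\sum_j\Big(\tau_jw_j-\sum_{b\text{ follows }j}\tau_bw_{jb}\Big)=\tau_{b_1}=\tau^*.
$$

**(c)** Hold the list and the cells fixed. Under the approximation in Lemma 1(c), induction on (5) shows that each $\lambda_b$ is at most the lower limit of its approximations. So we may assume that $\mu$ is strictly positive.

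Let $v_m(X)$ be the largest sum of $\zeta$ along a descent of subsets $Y\subseteq X$ with $m(Y)\ge m$, allowing the empty descent. Then $v_m$ is increasing in $X$, and $0\le v_{m+1}\le v_m\le\|\zeta\|$. Moreover,

$$
v_m(X)\ge\zeta(X)+v_{m+1}(X)\quad\text{when }m(X)=m.\tag{9}
$$

The plan is to send one unit of mass down through the tiers, so that it has density at least $\lambda_b$ on each $C_b$.

*Construction.* Write $m(b)$ for the tier index of $b$, and write $C_b=\{X:b\in X,\ X\cap J_b=\emptyset\}$. The set $J_b$ contains all higher tiers and all items of the same tier that precede $b$. It contains no item of a lower tier.

We define increasing functions $g_b\ge0$, each depending only on $X\cap E_b$. Let $g_{b_1}=\lambda_{b_1}$, and let $g_b=0$ for the other listed items with $m(b)\le m(b_1)$. For $m>m(b_1)$, define the measure

$$
\pi_m=\sum_{j:\,m(j)<m}g_j\;\mathbb I\big[X\in C_j,\ X\text{ has no listed item }i\text{ with }m(j)<m(i)<m\big]\;\mu.
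$$

For a listed $b$ in tier $m$, let $\nu_b$ be the restriction of $\pi_m$ to sets whose first listed tier-$m$ item is $b$. The map $X\mapsto X\setminus J_b$ carries $\nu_b$ to a measure on $C_b$ with density

$$
\tilde g_b(Y)=\sum_{(j,I)}g_j(Y\cup I)\,\frac{\mu(Y\cup I)}{\mu(Y)}.
$$

The sum runs over the pairs $(j,I)$ with $I\subseteq J_b$ for which $Y\cup I$ is counted in the $j$th term of $\nu_b$. That condition involves only $b$ and items of $J_b$, so the range of the sum does not depend on $Y$. Each term is increasing in $Y$ by Lemma 1(c).

Let $g_b$ be the conditional expectation of $\tilde g_b$ given $Y\cap E_b$, under $\mu$ restricted to $C_b$. It is increasing, as required.

*The inequality.* Monotonicity of $v_m$, the FKG inequality conditional on $Y\cap E_b$, and (9) give, in turn,

$$
\int v_m\,d\nu_b\ge\int_{C_b}v_m\tilde g_b\ge\int_{C_b}v_mg_b\ge\int_{C_b}(\zeta+v_{m+1})\,g_b.
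$$

The measure $\pi_{m+1}$ arises from $\pi_m$ by replacing each $\nu_b$ with $g_b\mathbb I_{C_b}\mu$. Hence

$$
\int v_m\,d\pi_m-\int v_{m+1}\,d\pi_{m+1}\ge\sum_{b:\,m(b)=m}\int_{C_b}\zeta g_b.
$$

Sum over $m$, and apply (9) to the initial probability measure $g_{b_1}\mathbb I_{C_{b_1}}\mu$. This gives

$$
\|\zeta\|\ge\sum_b\int_{C_b}\zeta g_b\ge\sum_bg_b(\emptyset)\int_{C_b}\zeta.
$$

*Identification of the prices.* It remains to show that $g_b(\emptyset)=\lambda_b$. This is immediate when $m(b)\le m(b_1)$, and we proceed by induction over tiers.

Fix $b$ in tier $m$. Let $D_k$ be the family of sets that contain $b$ and contain no item $i$ that precedes $b$ and has $m(i)\ge k$. Consider a listed item $j$ in a tier $k<m$.

- If $j$ follows $b$, membership in $D_{k+1}$ depends only on $X\cap E_j$. Replacing $\nu_j$ therefore preserves the mass of $D_{k+1}$.
- If $j$ precedes $b$, then $C_j\cap D_{k+1}=\{X\in C_j:\mathrm{next}(X)=b\}$. These sets avoid $E_j$, so $g_j=\lambda_j$ on them.

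Also, $D_k$ is the part of $D_{k+1}$ with no tier-$k$ item preceding $b$. With $\pi_{m(b_1)}=0$, it follows that

$$
\pi_{k+1}(D_{k+1})=\pi_k(D_k)+\sum_{\substack{j\text{ precedes }b\\ m(j)=k}}\lambda_j\,\mu\{X\in C_j:\mathrm{next}(X)=b\}.
$$

So $\pi_m(D_m)$ is the right side of (5). On the other hand,

$$
\pi_m(D_m)=\nu_b\{X\cap E_b=\emptyset\}=g_b(\emptyset)\,\mu(C_b\setminus K_{E_b}).
$$

Thus $g_b(\emptyset)=\lambda_b$.

**(d)** Taking $\zeta=\mathbb I_{C_b}$ in (c) gives $\lambda_b\mu(C_b)\le1$. Retention gives $\int_{C_b}\rho\ge\eta V$. The claim follows because the cells are disjoint and $\rho$ is constant on each. ∎

## A4. Proof of Proposition 1

**(a)** Take nodes $a_i,c_i$ of weight $\epsilon^i$ for $i\le k$, with arcs $c_i\to a_i$ and $c_i\to c_{i+1}$. Node $0$ has weight $1$ and is unconstrained, and $c_1$ is never offered. Set $r_{a_i}=1/\Pr(U_{a_i}>U_0)$ and $r_{c_{i+1}}=2r_{a_i}$.

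Before conditioning, the variables $e^{-U_x}$ are independent exponentials. After conditioning on the tree, their increments along arcs are independent exponentials, each with rate equal to the weight of the subtree below the arc. As $\epsilon\to0$, three facts follow:

- The prices satisfy $r_{a_i}<r_{c_{i+1}}<r_{a_{i+1}}$.
- Each $c_i$ earns $O(\epsilon)$ in any assortment.
- The set $\{a_1,\dots,a_k\}$ earns $k-O(\epsilon)$.

Item $c_{i+1}$ dominates every more expensive item. So every revenue-ordered set earns at most $1+O(\epsilon)$.

**(b)** Aouad et al. (2018) prove that assortment optimization under an explicitly given distribution over rankings is NP-hard to approximate within $O(n^{1-\epsilon})$. Take such a distribution, with probabilities $\alpha_1,\dots,\alpha_K$.

For each product $x$ and for $x=0$, choose numbers $\theta_{xk}\in(k,k+1)$ ordered as in ranking $k$. Let $U_x$ be uniform on $\{\theta_{x1},\dots,\theta_{xK}\}$. Add two nodes that are never offered:

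- a floor, equal to $k$ with probability proportional to $\alpha_kM^k$;
- a ceiling, equal to $k+1$ with probability proportional to $M^{-k}$.

The DAG places all other nodes between the floor and the ceiling. The configuration with floor $k$ and ceiling $k+1$ produces ranking $k$ and has weight proportional to $\alpha_k$. All other configurations have total relative weight at most $K^{n+2}/M$. An $M$ of polynomial bit length makes their effect on every revenue negligible compared with $\mathrm{OPT}$. ∎

## A5. Oracles for the Conditioned MNL Model

Lovász and Vempala (2006) give randomized algorithms that integrate a log-concave function to relative error $\epsilon$ and sample from it to total variation error $\epsilon$. Their running time is polynomial in the dimension, in $1/\epsilon$, and in the logarithms of two ratios: the outer to the inner radius of the domain, and the largest to the smallest value of the function on it.

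Add the arcs of the DAG to the order relations of a query. If the result has a cycle, the integral is zero. Otherwise, take a linear extension and space the coordinates evenly in $[c,c+1]$, where $c=\ln\max\{1,\max_xv_x\}$. This gives a ball of inverse-polynomial radius inside the cone, on which the product of the Gumbel densities is at least $2^{-\mathrm{poly}}$.

Gumbel tails are at most exponential. We may therefore restrict the integral to a cube of polynomial side and to the convex set where the density is at least $2^{-\mathrm{poly}}$, at exponentially small relative cost. Both ratios are then at most $2^{\mathrm{poly}}$. The normalizing constant of $p$ is an integral of the same kind. Both oracles thus run in randomized polynomial time. ∎
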